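\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rlab}{\mathcal{R}_{lab}}
\newcommand{\Rfull}{\mathcal{R}_{full}}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On Theoretical Limits of Private Regression over Arbitrary Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal rates for regression under differential privacy (DP) are known for particular function classes, such as H\"older balls with a regular design. This paper determines them for every bounded class, in well-specified regression with an arbitrary design and bounded or heavy-tailed labels. When only labels are protected, the minimax excess risk is determined by the fat-shattering dimension, up to logarithmic factors in the sample size $N$. Under pure $\epsilon$-DP for both features and labels, it equals the label DP risk plus a term that depends on a scale-sensitive representation dimension and not on the noise. Here the bounds match up to a factor $\exp(O(\sqrt{\ln N}))$. Both statements allow an additive $1/(\epsilon N)$. For classes with polynomial dimensions, this gives a necessary and sufficient condition for public features to improve the exponent of the rate. They never do for H\"older balls of any order. For a class of monotone functions, they improve an arbitrarily small exponent to $2/3$.
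\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits what a trained model reveals about any one record. Label DP \cite{chaudhuri,ghazi21} asks for this protection on the labels alone and treats the features as public. To choose between the two definitions, one needs to know the best accuracy that each of them permits.

Zhao, Ma, Shen, Wang and Fan \cite{zhao} found this accuracy for H\"older functions of order at most one, when the feature density is bounded from below. In the central model, label DP (label CDP) and full DP (full CDP) turned out to have the same minimax rate. We consider a problem that their paper does not treat: \emph{for an arbitrary class of real-valued functions, which quantities determine the optimal rate of private regression?} For noise-free binary classification, the corresponding question has a well-known answer. The VC dimension governs label privacy \cite{bns16}, and the representation dimension governs pure DP \cite{bns19,feldman}. For general real-valued classes, earlier work gives conditions for learnability \cite{jung,golowich}, lower bounds for nearly noise-free labels \cite{aqs}, and upper bounds that use public data \cite{ullah,block}. To our knowledge, the optimal rate was open in both privacy models.

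There are two obstacles. First, suppose that the class has entropy $t^{-a}$ at scale $t$. The usual analysis of the exponential mechanism on one cover gives the risk $(\epsilon N)^{-2/(2+a)}$, as if all but $\epsilon N$ samples had been discarded. This is already too slow for the classes in \cite{zhao}. Second, a small cover has to be adapted to the observed features. Under full CDP the learner may not use such a cover, because replacing one feature can change all of its members. A cover that ignores the data can be far larger, and selecting from it with noisy labels is expensive.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
\hline
Class & Non-private & Added by label privacy & Added by feature privacy\\
\hline
$\fat(t)\asymp t^{-a}$, $\rep(t)\asymp t^{-b}$ & $N^{-\frac{2}{2+a}}$ & $(\epsilon N)^{-(1\wedge\frac{2}{a+q})}$ & $(\epsilon N)^{-(1\wedge\frac{2}{b})}$\\
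\hline
H\"older on $[0,1]^d$, any $\beta>0$ & $N^{-\frac{2\beta}{2\beta+d}}$ & $(\epsilon N)^{-(1\wedge\frac{2\beta}{d+q\beta})}$ & no further term\\
\hline
Monotone class $\F_\kappa$, $\kappa\geq 1$ & $N^{-\frac23}$ & $(\epsilon N)^{-\frac{2}{1+q}}$ & $(\epsilon N)^{-\frac{2}{1+\kappa}}$\\
\hline
\end{tabular}
\caption{Terms of the minimax excess risk with an arbitrary design, up to factors $N^{o(1)}$. Labels have bounded $p$-th moments and $q=p/(p-1)$. For bounded labels, $q=1$.}
\label{tab}
\end{table}

We overcome both obstacles. Let $\fat(t)$ and $\rep(t)$ be the fat-shattering and representation dimensions at scale $t$. Let the labels have bounded $p$-th moments, and put $q=p/(p-1)$. Define
\begin{align}
\Phi&=\sup_{0<t\leq 1}\min\left\{t^2,\ \frac{\fat(t)}{N}+\frac{t^{2-q}\fat(t)}{\epsilon N}\right\},\label{eq:phi}\\
\Psi&=\sup_{0<t\leq 1}\min\left\{t^2,\ \frac{t^{2}\rep(t)}{\epsilon N}\right\}.\label{eq:psi}
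\end{align}
For every class, the minimax excess risk is $\Phi$ under label CDP and $\Phi+\Psi$ under full CDP, up to factors $N^{o(1)}$ and an additive $1/(\epsilon N)$. Table \ref{tab} lists some consequences.

Our starting point is the idea behind the central lower bounds in \cite{zhao}. With the features held fixed, a regression function can be moved by $t$ inside a cube by rewriting only a fraction $t^q$ of the labels there, and group privacy charges only for the rewritten labels. We apply this to shattered points in place of cubes, which gives $\Phi$. We then show that it is essentially the only cost of label privacy, using a learner that refines its estimate one scale at a time. The same accounting suggests the form of $\Psi$: hiding the features means rewriting whole records, so the factor $t^{-q}$ should not multiply $\rep(t)$. Attaining this is the main difficulty. We do so by reweighting a data-independent prior until it is nearly as concentrated as an empirical cover, while it remains insensitive to each feature.

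Two conclusions follow.
\begin{itemize}
\item \textbf{Label DP versus full DP.} Noise and feature privacy contribute separate terms. If $\fat(t)\asymp t^{-a}$ and $\rep(t)\asymp t^{-b}$, then public features improve the exponent at a constant $\epsilon$ exactly when $b>a+2$. The H\"older classes of \cite{zhao} have $b\leq a$, which explains the equality of rates found there.
\item \textbf{Label DP versus non-private rates.} The dimension that governs non-private regression also governs label CDP. Privacy multiplies the cost of scale $t$ by $1+t^{2-q}/\epsilon$. Approximate DP does not reduce this cost.
\end{itemize}

\section{Related Work}

\textbf{Label DP and public data.} For binary classes, the standard method builds a cover from unlabeled data and runs the exponential mechanism \cite{mcsherry} on it \cite{bns16,abm}. Ullah et al.\ \cite{ullah} extend the method to classes of finite fat-shattering dimension. With noisy labels and $\fat(t)\asymp t^{-a}$, their privacy term is $(\epsilon N)^{-1/(1+a)}$. Block et al.\ \cite{block} give oracle-efficient learners with polynomial sample size. Both papers allow misspecified models, which we do not.

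\textbf{Characterizations of private learning.} The representation dimension is due to Beimel, Nissim and Stemmer \cite{bns19}. Feldman and Xiao \cite{feldman} relate it to communication complexity, and a formulation through a prior appears in \cite{amsy}. Arunachalam, Quek and Smolin \cite{aqs} extend its lower bound to real-valued classes. For binary classes, relabeling arguments reduce noisy private learning to noise-free private learning \cite{bns15,li}. They use the fact that a labeling has at most two extensions to a new point, a property that covers of real-valued classes lack. See \cite{moran} for recent progress on binary classes under approximate DP.

\textbf{Minimax rates for regression.} Non-private rates for general classes are studied in \cite{abch,rst}. Private rates are known for smooth functions with a regular design \cite{zhao,cai}, generalized linear models \cite{arora}, and isotonic regression \cite{ghazi22}. Our selection step is a variant of the test-based posteriors of Baraud and Birg\'e \cite{baraud20,baraud24}. Pairwise tests were used for private selection in \cite{bun}, and coarse-to-fine refinement was used to reduce sensitivity in \cite{ghazi22}.

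\section{Preliminaries}

Throughout, $N\geq 2$ and $1/N\leq\epsilon\leq 1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, except in Section \ref{sec:compare} and its proofs, where the constants may depend on the class and on $p$. We write $u_+=u\vee 0$.

\subsection{Label DP and Full DP}

A learner $\mathcal{A}$ maps a dataset $D\in(\X\times\mathbb{R})^N$ to a random function $\hat\eta:\X\to[-1,1]$. All random functions are assumed to be jointly measurable.

\begin{defi}
A learner is $(\epsilon,\delta)$-full CDP if
\begin{equation}\label{eq:dp}
\Prob(\mathcal{A}(D)\in S)\leq e^\epsilon\,\Prob(\mathcal{A}(D')\in S)+\delta
\end{equation}
for all events $S$ and all $D,D'$ that differ in one record. It is $(\epsilon,\delta)$-label CDP if \eqref{eq:dp} holds whenever $D,D'$ differ only in one label. We omit $\delta$ when it is zero.
\end{defi}

\subsection{Risk of Regression}

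Let $\F$ be a nonempty class of measurable functions $\X\to[-1,1]$. For measurability, we assume that it has a countable subclass that is dense under pointwise convergence. Fix $p\in[2,\infty]$ and $q=p/(p-1)\in[1,2]$. The records are independent copies of $(X,Y)$.

\begin{ass}\label{ass}
(a) The regression function $\eta(x)=\E[Y|X=x]$ belongs to $\F$.

(b) $\E[|Y|^p|X]\leq 2^p$. For $p=\infty$, this means $|Y|\leq 2$.
\end{ass}

The law $\mu$ of $X$ is arbitrary and unknown. The excess risk under the squared loss is $R-R^*=\E\int(\hat\eta-\eta)^2d\mu$. We define $\Rlab$ as the infimum over $\epsilon$-label CDP learners of the supremum of $R-R^*$ under Assumption \ref{ass}, and define $\Rfull$ in the same way for $\epsilon$-full CDP. Clearly $\Rlab\leq\Rfull$.

\subsection{Two Dimensions}

\begin{defi}
Points $x_1,\ldots,x_n$ are $t$-shattered if there are numbers $s_1,\ldots,s_n$ such that, for each $v\in\{-1,1\}^n$, some $f\in\F$ has $v_i(f(x_i)-s_i)\geq t$ for all $i$. The supremum of such $n$ is $\fat(t)$.
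\end{defi}

\begin{defi}\label{def:rep}
$\rep(t)$ is the infimum of $r\geq 0$ for which there is a random function $h:\X\to[-1,1]$ with
\[
\Prob\left(\mu\{x:|h(x)-f(x)|>t\}\leq 1/4\right)\geq e^{-r}
\]
for all $f\in\F$ and all finitely supported distributions $\mu$.
\end{defi}

Either dimension may be infinite. If $\F$ has a $t$-cover of size $K$ in the supremum norm, then a uniform draw from it shows that $\rep(t)\leq\ln K$.

We will use the following form of the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{abch}. Appendix \ref{app:cube} contains a proof.

\begin{lem}\label{lem:cube}
Let $0<\rho\leq t/8\leq 1/4$. Let $V\subset[-1,1]^n$ be finite and nonempty, with pairwise $\ell_\infty$ distances at least $t$. Then there are a set $I$ of at least $\log_2|V|/\log_2^2(27n/\rho^2)$ coordinates and numbers $y_i^-,y_i^+\in[-1,1]$ with $y_i^+-y_i^-\geq 3t/4$, such that every point of $\prod_{i\in I}\{y_i^-,y_i^+\}$ is within $\ell_\infty$ distance $\rho$ of the restriction to $I$ of some member of $V$.
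\end{lem}

Apply the lemma with $\rho=t/8$ to a maximal $t$-separated subset of $\F$ on $n$ given points. The points in $I$ are $(t/4)$-shattered. Hence, for $t\leq 1$, the class has an $\ell_\infty$ cover of radius $t$ on these points that consists of $K$ of its own members, where
\begin{equation}\label{eq:cover}
\ln K\lesssim\fat(t/4)\ln^2(2n/t).
\end{equation}

\section{Regression with Central Label DP}

\emph{1) Lower bound.} The first result holds even under approximate DP.

\begin{thm}\label{thm:lablb}
For every class $\F$,
\[
\Rlab+\frac{1}{\epsilon N}\gtrsim\frac{\Phi}{\ln^2N}.
\]
The same bound holds for $(\epsilon,\delta)$-label CDP learners with $\delta\leq\epsilon$.
\end{thm}
\begin{proof}
(Outline) Lemma \ref{lem:cube} provides points at which the class takes two nearly fixed values in every combination. Each point then carries a binary testing problem, as each cube does in \cite{zhao}. Its mass is chosen so that the two hypotheses are either statistically close or differ in a small multiple of $1/\epsilon$ labels. See Appendix \ref{app:lablb}.
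\end{proof}

\emph{2) Upper bound.} All our upper bounds use one learner with different priors. Take disjoint blocks of records, of sizes $n_1,\ldots,n_J$, and set
\begin{equation}\label{eq:param}
\tau_j=128^{-j},\qquad T_j=2(2/\tau_j)^{q-1},\qquad \lambda_j=\frac{\tau_j}{4}\wedge\frac{\epsilon}{12T_j}.
\end{equation}
Level $j$ has a prior $\pi_j$ on functions $\X\to[-1,1]$. The prior may depend on the features of block $j$, and on auxiliary data independent of these $J$ blocks. Start from $\hat\eta_0=0$, and do the following for $j=1,\ldots,J$.

Let $\tilde\pi_j$ be the law of $h\sim\pi_j$ after it is clipped pointwise to $[\hat\eta_{j-1}-9\tau_{j-1},\hat\eta_{j-1}+9\tau_{j-1}]$. Let $Z_i$ be $Y_i$ clipped to $[-T_j,T_j]$. For functions $g,g'$, write $g_i=g(X_i)$ and $g_i'=g'(X_i)$. The evidence for $g'$ against $g$ is
\begin{equation}\label{eq:S}
S(g,g')=\sum_{i\in\text{block }j}\mathbf{1}(|g_i'-g_i|>8\tau_j)\,\sign(g_i'-g_i)\left(Z_i-\frac{g_i+g_i'}{2}\right).
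\end{equation}
Draw $\hat\eta_j$ from the probability measure proportional to
\begin{equation}\label{eq:post}
\frac{\tilde\pi_j(dg)}{U(g)},\qquad U(g)=\int e^{\lambda_jS(g,g')}\tilde\pi_j(dg').
\end{equation}
The output is $\hat\eta_J$.

\begin{prop}\label{prop:main}
Suppose that the following hold for each $j$.

(a) Replacing one feature of block $j$ changes the measure $\pi_j$ by a factor of at most $e^{\epsilon/8}$.

(b) Almost surely, $\pi_j$ gives mass at least $e^{-H_j}$ to the functions $h$ that have $|h(X_i)-\eta(X_i)|>\tau_j$ for at most $B_j$ records of block $j$. Here $H_j$ is a constant, and $B_j$ may depend on the same data as $\pi_j$.

Then the learner is $\epsilon$-full CDP with respect to the $J$ blocks, and under Assumption \ref{ass},
\begin{equation}\label{eq:master}
R-R^*\lesssim\tau_J^2+\sum_{j=1}^J\frac{1}{n_j}\left[\tau_j^2\,\E B_j+H_j\left(1+\frac{\tau_j^{2-q}}{\epsilon}\right)\right].
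\end{equation}
\end{prop}

Appendix \ref{app:main} proves the proposition. When features are public, $\pi_j$ can be uniform on a cover built from a separate block.

\begin{thm}\label{thm:labub}
For every class $\F$,
\[
\Rlab\lesssim\left(\Phi+\frac{1}{\epsilon N}\right)\ln^4N.
\]
\end{thm}
\begin{proof}
(Outline) By \eqref{eq:cover} and symmetrization, $H_j$ and $\E B_j$ are at most $1+\fat(\tau_j/16)$ up to logarithmic factors. We stop when $\tau_J^2$ is of order $\Phi+1/(\epsilon N)$. See Appendix \ref{app:labub}.
\end{proof}

\begin{rmk}
1) \textbf{Comparison with a single cover.} For bounded labels and $\fat(t)\asymp t^{-a}$ with $a\geq1$, the privacy term is $(\epsilon N)^{-2/(1+a)}$. This is polynomially smaller than $(\epsilon N)^{-2/(2+a)}$, and it is the square of the privacy term obtained from \cite{ullah}.

\noindent 2) \textbf{Public unlabeled data.} The learner protects whole records in all blocks except one, whose labels it ignores. It therefore also works in the model of \cite{abm,ullah}.

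\noindent 3) \textbf{The additive term.} Theorem \ref{thm:lablb} needs an additive term. A class of two constant functions has $\Phi>0$, but its members can be told apart with exponentially small error.
\end{rmk}

\section{Regression with Central DP on Features and Labels}

\emph{1) Lower bound.} Protecting the features adds $\Psi$ to the risk.

\begin{thm}\label{thm:fulllb}
For every class $\F$,
\[
\Rfull+\frac{1}{\epsilon N}\gtrsim\frac{\Phi+\Psi}{\ln^2N}.
\]
\end{thm}
\begin{proof}
(Outline) The term $\Phi$ comes from Theorem \ref{thm:lablb}. For $\Psi$, we adapt the argument of \cite{bns19,aqs}: an accurate private learner, run on dummy data, produces a random function as in Definition \ref{def:rep}. See Appendix \ref{app:fulllb}.
\end{proof}

\emph{2) Upper bound.} Using the representation directly as a prior would make $H_j$ about $\rep(\tau_j)$, which replaces $\fat$ by $\rep$ throughout \eqref{eq:phi}. To match Theorem \ref{thm:fulllb}, we have to move $\rep$ from $H_j$ into $B_j$, where \eqref{eq:master} discounts it by $\tau_j^2$. The next lemma makes this possible. The complexity $c$ of the original prior enters the sensitivity of the new prior, while the masses that the new prior gives to balls are governed by the covering number $K$.

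\begin{lem}\label{lem:reweight}
Let $\nu$ be a probability measure on functions $\X\to[-1,1]$. For each $x\in\X^n$, let $\dist_x$ be a measurable pseudometric on these functions. Let $c\geq 3$, and let $m$ be a positive integer with $2^{m^2}\geq c$. Suppose that, for all $x$:

(a) every closed unit ball centered in $\F$ has $\nu$-measure at least $e^{-c}$;

(b) $\F$ is covered by $K$ closed unit balls;

(c) $|\dist_x-\dist_{x'}|\leq\sigma$ whenever $x'$ differs from $x$ in one entry.

Then there are probability measures $\pi_x$ such that $\pi_x\leq\exp(2^{m+2}c\sigma)\,\pi_{x'}$ for all such $x,x'$, and for every $f\in\F$,
\[
\pi_x\left\{h:\dist_x(h,f)\leq 7+13m2^m\ln c\right\}\geq(e(K+2))^{-(m+2)}.
\]
\end{lem}
\begin{proof}
(Outline) Divide the weight of each function by the power $1-2^{-m}$ of the weight in its neighborhood, and repeat $m$ times. Each round divides the logarithm of the mass of a heavy cluster by at least $2^m$, but only about doubles the sensitivity. A cluster can lose its mass to a much heavier neighbor. However, a chain of ever heavier neighbors must end quickly, so some nearby cluster survives. See Appendix \ref{app:reweight}.
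\end{proof}

\begin{thm}\label{thm:fullub}
There is an absolute constant $C$ such that, for every class $\F$,
\[
\Rfull\leq e^{C\sqrt{\ln N}}\left(\Phi+\Psi+\frac{1}{\epsilon N}\right).
\]
\end{thm}
\begin{proof}
(Outline) We boost the representation until it approximates each $f\in\F$ on a whole block. We then apply Lemma \ref{lem:reweight} with an empirical distance that ignores a limited number of records, and use the result in Proposition \ref{prop:main}. See Appendix \ref{app:fullub}.
\end{proof}

\section{Comparison of the Two Models}\label{sec:compare}

For polynomial dimensions, the four theorems determine all exponents.

\begin{cor}\label{cor}
Suppose that $\fat(t)\asymp t^{-a}$ and $\rep(t)\asymp t^{-b}$ as $t\to 0$, where $a,b>0$. Up to factors $N^{o(1)}$, uniformly in $\epsilon$,
\begin{align}
\Rlab&= N^{-\frac{2}{2+a}}+(\epsilon N)^{-\left(1\wedge\frac{2}{a+q}\right)},\label{eq:poly}\\
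\Rfull&=\Rlab+(\epsilon N)^{-\left(1\wedge\frac{2}{b}\right)}.\nonumber
\end{align}
The exponents differ at a constant $\epsilon$ if and only if $b>a+2$. They differ at $\epsilon=N^{-s}$ for some $s\in[0,1)$ if and only if $b>2\vee(a+q)$.
\end{cor}
\begin{proof}
For $n\geq1$, the value of $\sup_{0<t\leq1}\min\{t^2,t^{-z}/n\}$ is $n^{-2/(2+z)}$ if $z>0$ and $1/n$ otherwise. Use this in \eqref{eq:phi} and \eqref{eq:psi} with $(z,n)=(a,N)$, $(a+q-2,\epsilon N)$ and $(b-2,\epsilon N)$. Then compare exponents, recalling that $q\leq 2$.
\end{proof}

\subsection{Smooth Classes}

For convex classes with small uniform covers, the extra factors can be removed except at one critical exponent.

\begin{thm}\label{thm:convex}
Let $\F$ be convex and $a>0$. Suppose that, as $t\to0$, $\fat(t)\gtrsim t^{-a}$ and $\F$ has $t$-covers in the supremum norm of size $\exp(O(t^{-a}))$. If $a+q\neq2$, then both $\Rlab$ and $\Rfull$ equal the right side of \eqref{eq:poly} up to constant factors. If $a+q=2$, the same holds with an extra factor $\ln^2(2\epsilon N)$ on the second term of the upper bound.
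\end{thm}

The proof is in Appendix \ref{app:convex}. A H\"older ball of any order $\beta>0$ on $[0,1]^d$ satisfies the conditions with $a=d/\beta$, by the entropy bound and bump construction of \cite{kt}. For $\beta\leq1$, the exponents are those of \cite{zhao}, now without any assumption on the design. For smoother functions there is an elbow. With bounded labels, the privacy term is $(\epsilon N)^{-2\beta/(\beta+d)}$ when $\beta<d$, and it stays at $1/(\epsilon N)$ when $\beta>d$.

\subsection{A Class with a Polynomial Gap}

For $\kappa\geq1$, let $\omega(u)=(\ln(e/u))^{-1/\kappa}$. Let $\F_\kappa$ consist of the nondecreasing functions $f:[0,1]\to[0,1]$ with $|f(x)-f(x')|\leq\omega(|x-x'|)$ for $x\neq x'$.

\begin{thm}\label{thm:gap}
The class $\F_\kappa$ has $\fat(t)\asymp t^{-1}$ and $\rep(t)\asymp t^{-1-\kappa}$ as $t\to0$. Consequently, for a constant $\epsilon$ and $\kappa>2$,
\[
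\Rlab=N^{-\frac23+o(1)},\qquad\Rfull=N^{-\frac{2}{1+\kappa}+o(1)}.
\]
\end{thm}

The proof is in Appendix \ref{app:gap}. This class is convex, compact and learnable at a polynomial rate in both models. Nevertheless, the ratio of the two exponents grows without bound with $\kappa$.

\section{Conclusion}

For well-specified regression over any bounded class, the fat-shattering dimension accounts for noise and label privacy, and the representation dimension accounts for feature privacy. The two costs add, and comparing them tells us when public features help. The bounds determine the exponent of every polynomial rate, but they are not informative for classes with logarithmic rates. We do not know whether the factor $e^{C\sqrt{\ln N}}$ can be made polylogarithmic. Our learners are improper and are not computationally efficient in general. Misspecified models, and the cost of feature privacy under approximate DP, are not covered.

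\appendices

\section{Proof of Lemma \ref{lem:cube}}\label{app:cube}

Round every entry toward zero to a multiple of $\rho$. At most $k\leq3/\rho$ values occur, and distinct vectors still differ by at least $3t/4$ in some coordinate. We work with the rounded set and put $Q=3nk^2\leq27n/\rho^2$.

A \emph{cube} is a set $I$ of coordinates, possibly empty, together with two grid values at least $3t/4$ apart for each $i\in I$. A set of vectors \emph{carries} the cube if all $2^{|I|}$ vertices occur among its restrictions to $I$. Let $\chi(V)$ be the number of cubes that $V$ carries. We claim that
\begin{equation}\label{eq:chi}
\chi(V)\geq|V|^{1/\log_2Q}.
\end{equation}
This is clear for $|V|=1$. Otherwise, form at least $|V|/3$ disjoint pairs, and record for each pair a separating coordinate and its two values. Some record $(i,y^-,y^+)$ occurs at least $|V|/Q$ times. Thus the sets $V^\pm=\{v\in V:v_i=y^\pm\}$ are nonempty proper subsets of $V$, each of size at least $|V|/Q$.

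Neither set carries a cube that uses $i$. If both carry a cube, then $V$ carries that cube and also its extension by $(i,y^-,y^+)$. Therefore $\chi(V)\geq\chi(V^-)+\chi(V^+)$, and \eqref{eq:chi} follows by induction.

If the largest carried cube has $D$ coordinates, then $\chi(V)\leq(nk^2+1)^D\leq Q^D$. With \eqref{eq:chi}, this gives $D\geq\log_2|V|/\log_2^2Q$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lablb}}\label{app:lablb}

Scales $t<N^{-1/2}$ contribute at most $1/N$ to $\Phi$. Fix $t\in[N^{-1/2},1]$ with $n:=\fat(t)\wedge N\geq1$. The functions that shatter $n$ points give $2^n$ vectors at mutual distance at least $2t$. Apply Lemma \ref{lem:cube} at scale $2t$ with $\rho=1/(8N)$. It gives $D\gtrsim n/\ln^2N$ points $x_0,\ldots,x_{D-1}$ and values $y_i^\pm=s_i\pm\gamma_i$, where $t/2\leq\gamma_i\leq1$. For each $v\in\{-1,1\}^{D-1}$, choose $f_v\in\F$ that is within $\rho$ of $y_0^-$ at $x_0$, and within $\rho$ of $s_i+v_i\gamma_i$ at $x_i$ for $i\geq1$.

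\textbf{Construction.} Let $0<u\leq t^2/(4D)$. Give mass $u/\gamma_i^2\leq 1/D$ to each $x_i$ with $i\geq1$, and give the rest to $x_0$. The \emph{ideal} label is $y_0^-$ at $x_0$ and $s_i+v_iW_i$ at $x_i$. We use two choices of $W_i$ and $u$:
\begin{itemize}
\item[(A)] $W_i=\pm1$ with probabilities $(1\pm\gamma_i)/2$, and $u=\frac{t^2}{4D}\wedge\frac{1}{8N}$.
\item[(B)] $W_i=\gamma_i^{1-q}$ with probability $\gamma_i^q$ and $W_i=0$ otherwise, and $u=\frac{t^2}{4D}\wedge\frac{t^{2-q}}{8\epsilon N}$.
\end{itemize}
In both cases $\E W_i=\gamma_i$ and $\|W_i\|_p=1$, so the ideal labels satisfy Assumption \ref{ass}(b).

Let $\bar y$ be the ideal mean at $x_i$. The \emph{actual} label equals $\bar y+(f_v(x_i)-\bar y)/\rho\in[-2,2]$ with probability $\rho$, and equals the ideal label otherwise. Its mean is $f_v(x_i)$, so Assumption \ref{ass} holds. The actual and ideal datasets are within total variation distance $N\rho=1/8$.

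\textbf{Testing one sign.} Let $v,v'$ differ only at $i$. We show that the learner's outputs on the two ideal datasets are within total variation distance $1/2$.

In case (A), the Hellinger affinity for one record is $1-(u/\gamma_i^2)(1-\sqrt{1-\gamma_i^2})\geq1-u$. The squared total variation distance between the datasets is thus at most $1-(1-u)^{2N}\leq2Nu\leq1/4$.

In case (B), we use a coupling, as in \cite{asz}. Generate both datasets from the same features and the same noise. The expected number of different labels is $Nu\gamma_i^{q-2}\leq2Nut^{q-2}\leq1/(4\epsilon)$. By \eqref{eq:dp}, changing one label moves the output by at most $1-e^{-\epsilon}+\delta\leq2\epsilon$ in total variation. This gives the bound $1/2$.

On actual data the distance is therefore at most $3/4$. For uniform $v$, any guess of $v_i$ based on the output is wrong with probability at least $1/8$.

\textbf{Bound on the risk.} Guess $v_i$ by the sign of $\hat\eta(x_i)-s_i$. A wrong guess implies $|\hat\eta(x_i)-f_v(x_i)|\geq\gamma_i-\rho\geq\gamma_i/2$. Summing over $i\geq 1$, the minimax excess risk is at least
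\begin{equation}\label{eq:assouad}
(D-1)u/32.
\end{equation}
In both cases $u\leq1/(\epsilon N)$. Taking the better case,
\[
\Rlab+\frac{1}{\epsilon N}\gtrsim\min\left\{t^2,\ \frac DN+\frac{t^{2-q}D}{\epsilon N}\right\}.
\]
If $\fat(t)\leq N$, substitute $D\gtrsim\fat(t)/\ln^2N$. Otherwise $D/N\gtrsim1/\ln^2N$, so the right side is $\gtrsim t^2/\ln^2N$. Taking the supremum over $t$ finishes the proof, which applies to every $\delta\leq\epsilon$. \hfill$\square$

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

\textbf{Privacy.} Fix $\hat\eta_{j-1}$ and replace one record of block $j$. All candidate functions take values in $[-1,1]$ and $T_j\geq 2$, so $S$ changes by at most $2(T_j+1)\leq3T_j$. Condition (a) passes to $\tilde\pi_j$. Hence $U$ changes by a factor of at most $e^{3\lambda_jT_j+\epsilon/8}\leq e^{3\epsilon/8}$. The measure \eqref{eq:post} changes by a factor of at most $e^{\epsilon/2}$, and its normalization by at most $e^\epsilon$. Each record is used at only one level, so the learner is $\epsilon$-full CDP with respect to the blocks.

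\textbf{One level.} Condition on the auxiliary data, on $\hat\eta_{j-1}$ and on the features of block $j$. We drop the index $j$ from $\tau,T,\lambda$ and $\tilde\pi$. The $Z_i$ are independent, with $|Z_i|\leq T$ and $\E Z_i^2\leq4$. For finite $p$, $|\E Z_i-\eta(X_i)|\leq2^pT^{1-p}=\tau$. For $p=\infty$, the bias is zero. Define
\[
\Lambda_s(g)=\sum_{i\in\text{block }j}\left(|g_i-\eta(X_i)|-s\right)_+.
\]

\begin{lem}\label{lem:select}
If the set $G=\{g:\Lambda_\tau(g)\leq z\}$ has $\tilde\pi(G)\geq e^{-H}$, then $\E\Lambda_{9\tau}(\hat\eta_j)\leq18z+16H/\lambda$.
\end{lem}
\begin{proof}
Fix $g,g'$, and let $\Delta_i=|g_i'-g_i|$ and $r_i=(|g_i'-\eta(X_i)|-\tau)_+$. If $\Delta_i>8\tau$, the $i$-th term $S_i$ of \eqref{eq:S} has mean at least $\Delta_i/2-2\tau-r_i\geq\Delta_i/4-r_i$. We have $2\lambda T\leq1$ and $4\lambda\leq\tau$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$,
\[
\E e^{-\lambda S_i}\leq e^{-\lambda(\Delta_i/4-r_i)+4\lambda^2}\leq e^{-\lambda(\Delta_i/8-r_i)}.
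\]
The other terms of \eqref{eq:S} vanish. For every $i$, $(|g_i-\eta(X_i)|-9\tau)_+\leq\Delta_i\mathbf{1}(\Delta_i>8\tau)+r_i$. Multiplying over $i$ gives
\begin{equation}\label{eq:mgf}
\E e^{-\lambda S(g,g')}\leq\exp\left(-\frac\lambda8\Lambda_{9\tau}(g)+\frac{9\lambda}{8}\Lambda_\tau(g')\right).
\end{equation}

Let $\tilde\pi_G$ be $\tilde\pi$ conditioned on $G$, and put
\[
A_1=\int\frac{e^{\lambda\Lambda_{9\tau}(g)/8}}{U(g)}\tilde\pi(dg),\qquad A_0=\int\frac{\tilde\pi(dg)}{U(g)}.
\]
Restricting integrals to $G$ and using Jensen's inequality, we get
\[
\frac{1}{U(g)}\leq e^H\int e^{-\lambda S(g,g')}\tilde\pi_G(dg'),\qquad\frac{1}{A_0}\leq e^H\int U(g)\,\tilde\pi_G(dg).
\]
The first inequality and \eqref{eq:mgf} give $\E A_1\leq e^{H+9\lambda z/8}$. Since $S(g,g')=-S(g',g)$, \eqref{eq:mgf} also gives $\E U(g)\leq e^{9\lambda z/8}$ for $g\in G$. Thus $\E[1/A_0]\leq e^{H+9\lambda z/8}$. Applying Jensen's inequality to the draw \eqref{eq:post} and then to the labels,
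\[
\frac\lambda8\E\Lambda_{9\tau}(\hat\eta_j)\leq\E\ln\frac{A_1}{A_0}\leq\ln\E A_1+\ln\E\frac{1}{A_0}\leq2H+\frac{9\lambda z}{4}.\qedhere
\]
\end{proof}

\textbf{Recursion over levels.} Let $L_j=\E\int(|\hat\eta_j-\eta|-9\tau_j)_+d\mu$, so that $L_0=0$. Let $\tilde h$ and $\tilde\eta$ be $h$ and $\eta$ after the clipping at level $j$. Then $|\tilde h-\tilde\eta|\leq|h-\eta|\wedge18\tau_{j-1}$ and $|\tilde\eta-\eta|=(|\hat\eta_{j-1}-\eta|-9\tau_{j-1})_+$. Hence
\[
(|\tilde h-\eta|-\tau_j)_+\leq18\tau_{j-1}\mathbf{1}(|h-\eta|>\tau_j)+(|\hat\eta_{j-1}-\eta|-9\tau_{j-1})_+.
\]
By condition (b), Lemma \ref{lem:select} applies with $H=H_j$ and $z=18\tau_{j-1}B_j+\Lambda_{9\tau_{j-1}}(\hat\eta_{j-1})$. Block $j$ is independent of $\hat\eta_{j-1}$, so $\E z=18\tau_{j-1}\E B_j+n_jL_{j-1}$.

If record $i$ of block $j$ is replaced by an independent copy, the expected value of $(|\hat\eta_j-\eta|-9\tau_j)_+$ at the removed feature is $L_j$. By privacy, this is at most $e^\epsilon\leq3$ times its expected value without the replacement. Thus $n_jL_j\leq3\E\Lambda_{9\tau_j}(\hat\eta_j)$, and
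\[
\tau_jL_j\leq\frac{54}{128}\tau_{j-1}L_{j-1}+\frac{C}{n_j}\left(\tau_j^2\E B_j+\frac{\tau_jH_j}{\lambda_j}\right)
\]
for an absolute constant $C$. By \eqref{eq:param}, $\tau_j/\lambda_j\lesssim1+\tau_j^{2-q}/\epsilon$. Summing over $j$ shows that $\sum_j\tau_jL_j$ is at most a constant times the sum in \eqref{eq:master}.

\textbf{Squared error.} Let $\xi=|\hat\eta_J-\eta|\leq2$. The clipping ensures that $|\hat\eta_J-\hat\eta_j|\leq9\sum_{l\geq j}\tau_l\leq10\tau_j$. At each point, either $\xi\leq38\tau_J$, or $38\tau_j<\xi\leq38\tau_{j-1}$ for some $1\leq j\leq J$. In the second case,
\[
\xi^2\leq76\tau_{j-1}(\xi-19\tau_j)\leq76\tau_{j-1}(|\hat\eta_j-\eta|-9\tau_j)_+.
\]
Integration gives $R-R^*\lesssim\tau_J^2+\sum_j\tau_jL_j$, which proves \eqref{eq:master}. \hfill$\square$

\section{Proof of Theorem \ref{thm:labub}}\label{app:labub}

Let $\Gamma=\Phi+1/(\epsilon N)$. If $\sqrt\Gamma<t\leq1$, the minimum in \eqref{eq:phi} cannot equal $t^2$. Hence
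\begin{equation}\label{eq:fatbound}
(1+\fat(t))\left(1+t^{2-q}/\epsilon\right)\leq2N\Gamma.
\end{equation}
Let $J$ be the largest integer with $\tau_J>16\sqrt\Gamma$, so that $\tau_J^2\lesssim\Gamma$. If $J<1$, the zero function has excess risk at most $1\lesssim\Gamma$. Otherwise $128^J\leq\sqrt N$. Form blocks $0,\ldots,J$ of size $n=\lfloor N/(J+1)\rfloor\gtrsim N/\ln N$.

Let $\pi_j$ be uniform on a $(\tau_j/2)$-cover of $\F$ on the features of block $0$, as in \eqref{eq:cover}. Condition (a) of Proposition \ref{prop:main} is trivial. The labels of block $0$ are unused, so the learner is $\epsilon$-label CDP.

Let $g$ be a member of the cover that is within $\tau_j/2$ of $\eta$ on block $0$. Let $B_j$ count the records of block $j$ at which $|g-\eta|>\tau_j$. Then condition (b) holds with $H_j\lesssim\fat(\tau_j/8)\ln^2N$, and $\E B_j=\E\zeta$ for $\zeta=n\mu(|g-\eta|>\tau_j)$.

To bound $\zeta$, draw a ghost sample of $n$ features and pair it with block $0$. If $\zeta>s\geq8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $s/2$ ghost points have $|g-\eta|>\tau_j$. Given the unordered pairs, fix a $(\tau_j/4)$-cover of $\F$ on the $2n$ points, of size $K$. On the event just described, some member of this cover differs from $\eta$ by more than $3\tau_j/4$ at $s/2$ or more points, all of them in the ghost sample. For a fixed member, random swaps within the pairs make this happen with probability at most $2^{-s/2}$. Thus $\Prob(\zeta>s)\leq2K2^{-s/2}$ for $s\geq 8$, and
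\[
\E B_j\lesssim1+\ln K\lesssim(1+\fat(\tau_j/16))\ln^2N.
\]
By \eqref{eq:fatbound} with $t=\tau_j/16$, each bracket in \eqref{eq:master} is $\lesssim N\Gamma\ln^2N$. The theorem follows because $J/n\lesssim(\ln^2N)/N$. \hfill$\square$

\section{Proof of Theorem \ref{thm:fulllb}}\label{app:fulllb}

In view of Theorem \ref{thm:lablb}, it is enough to show that $\Psi\lesssim\Rfull+(\ln N)/(\epsilon N)$. Let $\mathcal{A}$ be an $\epsilon$-full CDP learner whose excess risk is always at most $r>0$. Fix $t\leq1$ and put $\alpha=16r/t^2$. If $\alpha>1$, then $t^2<16r$, which suffices for this scale. Suppose that $\alpha\leq1$.

Fix $x_0\in\X$ and a grid of $N+1$ equally spaced points in $[-1,1]$ that includes both endpoints. For a grid point $y$, let $D_y$ consist of $N$ copies of $x_0$, with independent labels in $\{-1,1\}$ of mean $y$. Define $h=\mathcal{A}(D_y)$ for a uniformly chosen $y$.

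Take any $f\in\F$ and any finitely supported $\mu$. Let $D$ have feature law $(1-\alpha)\delta_{x_0}+\alpha\mu$ and labels in $\{-1,1\}$ with mean $f$. Then $\E\mu(|\mathcal{A}(D)-f|>t)\leq r/(\alpha t^2)=1/16$. So $\mathcal{A}(D)$ lies in $G=\{g:\mu(|g-f|>t)\leq1/4\}$ with probability at least $3/4$.

Choose $y$ with $|y-f(x_0)|\leq1/N$. We can couple $D$ and $D_y$ so that they differ in at most $\alpha N+1/2$ records in expectation. With probability at least $3/4$, they then differ in at most $4\alpha N+2$ records. Group privacy gives
\[
\Prob(h\in G)\geq\frac{1}{N+1}\left(\frac34-\frac14\right)e^{-\epsilon(4\alpha N+2)}.
\]
Therefore $\rep(t)\leq64\epsilon Nr/t^2+2+\ln(2N+2)$. Multiplying by $t^2/(\epsilon N)$ proves the claim. \hfill$\square$

\section{Proof of Lemma \ref{lem:reweight}}\label{app:reweight}

We suppress $x$ in the notation, and put $L=2^m$ and $\theta=1-1/L$. Define
\begin{align*}
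w_0(dh)&=\exp\left(c-c(\dist(h,\F)-1)_+\right)\nu(dh),\\
z_j(h)&=1\vee\int\exp\left(-c(\dist(h,h')-6)_+\right)w_j(dh'),\\
w_{j+1}(dh)&=z_j(h)^{-\theta}\,w_j(dh),\qquad j=0,\ldots,m-1.
\end{align*}
Let $\pi_x$ be $w_m$ normalized to total mass one. Note that $w_{j+1}\leq w_j\leq e^c\nu$.

\textbf{Sensitivity.} Let $\ell_j$ be the largest change in $\ln(dw_j/d\nu)$ caused by replacing one entry of $x$. By (c), $\ell_0\leq c\sigma$, and $\ln z_j$ changes by at most $\ell_j+c\sigma$. Hence $\ell_{j+1}\leq2\ell_j+c\sigma$, so $\ell_m\leq2^{m+1}c\sigma$. Normalization at most doubles this bound.

\textbf{Total mass.} The set $O=\{h:\dist(h,\F)\geq2\}$ has $w_j(O)\leq w_0(O)\leq1$. By (b), its complement is covered by $K$ balls of radius $3$. Partition this complement into at most $K$ \emph{cells} of diameter at most $6$. The cells appear only in the analysis, so they may depend on $x$ in any way.

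On a cell $A$ we have $z_j\geq w_j(A)$, and therefore $w_{j+1}(A)\leq w_j(A)^{1/L}$. Since $L^m\geq c$, it follows that $w_m(A)\leq e$. The total mass of $w_m$ is thus at most $eK+1\leq e(K+2)$.

\textbf{One round.} Call two cells adjacent if they contain points at distance at most $7$. Every cell is adjacent to itself. Fix $j$ and set
\[
u(A)=\ln w_j(A),\qquad u^*(A)=0\vee\max\{u(A'):A'\text{ is adjacent to }A\}.
\]
For $h\in A$, split the integral in $z_j(h)$ into the adjacent cells, the set $O$, and the other cells. The integrand is at most $e^{-c}$ on the other cells. So $z_j(h)\leq Ke^{u^*(A)}+2\leq(K+2)e^{u^*(A)}$, and
\begin{equation}\label{eq:round}
\ln w_{j+1}(A)\geq u(A)-\theta u^*(A)-\ln(K+2).
\end{equation}

Start from a cell $A_0$ of positive mass and walk as follows. If the current cell $A$ has $\theta u^*(A)\leq u(A)_++1$, stop. Otherwise, move to a heaviest adjacent cell $A'$. It satisfies $u(A')=u^*(A)>(u(A)_++1)/\theta$.

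After $s\geq1$ moves, the current cell has $u>\theta^{-s}\geq e^{s/L}$. Since $u\leq c$ for all cells, the walk stops within $L\ln c$ moves. Its last cell $A$ has $u(A)\wedge0\geq u(A_0)\wedge0$. By the stopping rule and \eqref{eq:round},
\begin{equation}\label{eq:survive}
\ln w_{j+1}(A)\geq\left(\ln w_j(A_0)\wedge0\right)-\ln(e(K+2)).
\end{equation}

\textbf{All rounds.} Fix $f\in\F$. By (a), the unit ball around $f$ has $w_0$-mass at least one, and it is disjoint from $O$. So it meets a cell of $w_0$-mass at least $1/K$. All points of this cell are within distance $7$ of $f$.

Run the walk for $j=0,\ldots,m-1$, starting from this cell and then from wherever the previous walk stopped. By \eqref{eq:survive}, the final cell has $w_m$-mass at least $K^{-1}(e(K+2))^{-m}$. Each move increases the largest distance to $f$ by at most $7+6=13$. The final cell therefore lies within distance $7+13mL\ln c$ of $f$. Dividing by the total mass proves the lemma. \hfill$\square$

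\section{Proof of Theorem \ref{thm:fullub}}\label{app:fullub}

Let $k$ be an odd integer with $6\log_2N<k\leq6\log_2N+2$. We first boost the representation, in the manner of \cite{bns19}.

\begin{lem}\label{lem:boost}
If $\rep(t)<\infty$, there is a probability measure $\nu$ such that, for all $f\in\F$, $n\leq N$ and $x\in\X^n$,
\[
\nu\left\{h:\max_i|h(x_i)-f(x_i)|\leq t\right\}\geq e^{-k(1+\rep(t))}.
\]
\end{lem}
\begin{proof}
Take a random function as in Definition \ref{def:rep} with $r=1+\rep(t)$. Let $\nu$ be the law of the pointwise median of $k$ independent copies. Say that a copy errs at $i$ if it differs from $f$ by more than $t$ at $x_i$.

Give each index weight one, and double its weight after each error. Given the earlier copies, with probability at least $e^{-r}$ the next copy errs on at most a quarter of the current weight. With probability at least $e^{-kr}$ this happens for all copies, and then the final total weight is at most $n(5/4)^k$. Each index then has at most $\log_2n+k\log_2(5/4)<k/6+k/3$ errors. As this is less than $k/2$, the median is within $t$ of $f$ at every $x_i$.
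\end{proof}

\textbf{Parameters.} Let $\Gamma=\Phi+\Psi+1/(\epsilon N)$. For $\sqrt\Gamma<t\leq1$, inequality \eqref{eq:fatbound} holds with this $\Gamma$. The same reasoning applied to \eqref{eq:psi} gives
\begin{equation}\label{eq:repbound}
t^2(1+\rep(t))/\epsilon\leq N\Gamma,\qquad\text{and hence}\qquad1+\rep(t)\leq N.
\end{equation}
Set
\[
m=\left\lceil\sqrt{\log_2(kN)}\right\rceil,\qquad M=7+13m2^m\ln(kN),\qquad t_j=\tau_j/M.
\]
Then $M=e^{O(\sqrt{\ln N})}$. Let $J$ be the largest integer with $t_J>4\sqrt\Gamma$, so that $\tau_J^2\lesssim M^2\Gamma$. If $J<1$, output the zero function. Otherwise $128^J\leq\sqrt N$, and we use $J$ blocks of size $n=\lfloor N/J\rfloor$.

\textbf{Priors.} At level $j$, take $\nu$ from Lemma \ref{lem:boost} at scale $t_j$. Put $c_j=k(1+\rep(t_j))\in[3,kN]$ and $\sigma_j=\epsilon/(2^{m+5}c_j)$. For $x\in\X^n$, use the Ky Fan type distance
\[
\dist_x(h,g)=\min\left\{u\geq0:\ \sigma_j\,\#\{i:|h(x_i)-g(x_i)|>ut_j\}\leq u\right\}.
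\]
The minimum exists because the count is nonincreasing and right-continuous in $u$. The triangle inequality follows by taking the union of two exceptional sets.

Replacing one feature changes the count by at most one. So if $u$ is feasible for $x$, then $u+\sigma_j$ is feasible for its neighbor. This is condition (c) of Lemma \ref{lem:reweight}. Functions that are within $t_j$ of each other at every $x_i$ are at distance at most one. Thus Lemma \ref{lem:boost} gives condition (a), and \eqref{eq:cover} gives condition (b) with $\ln K\lesssim\fat(t_j/4)\ln^2N$.

Let $\pi_j$ be the measure from Lemma \ref{lem:reweight}, evaluated at the features of block $j$. Since $2^{m+2}c_j\sigma_j=\epsilon/8$, condition (a) of Proposition \ref{prop:main} holds. No auxiliary data are used, so the learner is $\epsilon$-full CDP.

\textbf{Risk.} A function at distance at most $M$ from $\eta$ differs from it by more than $\tau_j$ on at most $M/\sigma_j$ records. Hence condition (b) of Proposition \ref{prop:main} holds with
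\[
B_j=M/\sigma_j,\qquad H_j\lesssim m\,(1+\fat(t_j/4))\ln^2N.
\]
By \eqref{eq:repbound} at $t_j$, we have $\tau_j^2B_j\leq2^{m+5}kM^3N\Gamma$. By \eqref{eq:fatbound} at $t_j/4$, together with $2-q\leq1$,
\[
H_j\left(1+\tau_j^{2-q}/\epsilon\right)\lesssim mMN\Gamma\ln^2N.
\]
Since $J/n\lesssim(\ln^2N)/N$, \eqref{eq:master} gives $R-R^*\leq e^{O(\sqrt{\ln N})}\Gamma$. \hfill$\square$

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\textbf{Lower bound.} Choose a constant $t_0\leq1$ such that $\fat(t)\geq2$ and $\fat(t)\gtrsim t^{-a}$ for $t\leq t_0$. On a $t$-shattered set, a convex class realizes every vector $(s_i+v_it)_i$ exactly. To see this, take two functions whose sign patterns differ only in the first coordinate. A convex combination of them takes the prescribed first value and keeps all other margins. Do this for every pattern on the other coordinates, and then repeat for each remaining coordinate.

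We can therefore run Appendix \ref{app:lablb} with $D=\fat(t)$, $\gamma_i=t$ and the ideal labels. As $D\geq2$, \eqref{eq:assouad} gives
\[
\Rlab\gtrsim\min\left\{t^2,\ \frac{t^{-a}}{N}+\frac{t^{2-q-a}}{\epsilon N}\right\},\qquad t\leq t_0.
\]
Take $t=t_0N^{-1/(2+a)}$, $t=t_0(\epsilon N)^{-1/(a+q)}$ and $t=t_0$ in turn.

\textbf{Upper bound.} Let $J$ be the largest integer with $\tau_J\geq N^{-1/(2+a)}\vee(\epsilon N)^{-1/(a+q)}$, and output zero if $J<1$. Let $\pi_j$ be uniform on a fixed $\tau_j$-cover in the supremum norm, with values in $[-1,1]$. Proposition \ref{prop:main} applies with $B_j=0$ and $H_j\lesssim\tau_j^{-a}$, and the learner is $\epsilon$-full CDP.

Put $A_j=\tau_j^{-a}(1+\tau_j^{2-q}/\epsilon)$ and $n_j=\lceil N\sqrt{A_j}/(2\sum_l\sqrt{A_l})\rceil$. These sizes sum to at most $N/2+J\leq N$. If $a+q\neq2$, summing geometric series gives
\[
R-R^*\lesssim\tau_J^2+\frac1N\Big(\sum_j\sqrt{A_j}\Big)^2\lesssim\tau_J^2+\frac{\tau_J^{-a}}{N}+\frac{1+\tau_J^{2-q-a}}{\epsilon N}.
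\]
This has the order stated in \eqref{eq:poly}. If $a+q=2$, the last term becomes $J^2/(\epsilon N)$, and $J\lesssim\ln(2\epsilon N)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Let $t$ be sufficiently small.

\textbf{Upper bounds.} By monotonicity, the levels $s_i$ of consecutive $t$-shattered points increase by at least $2t$. Hence $\fat(t)\lesssim1/t$.

Choose $\Delta$ with $\omega(\Delta)=t/2$. Every $f\in\F_\kappa$ is within $t$ of a nondecreasing step function with jumps at multiples of $\Delta$ and values at multiples of $t/2$. There are at most $(1/\Delta+3)^{2/t+1}$ such functions, and $\ln(e/\Delta)=(2/t)^\kappa$. Thus $\rep(t)\lesssim t^{-1-\kappa}$.

\textbf{Lower bounds.} Now choose $\Delta$ with $\omega(\Delta)=12t$. Divide $[0,1]$ into $k=\lfloor1/(6t)\rfloor$ equal intervals, and place $Q=\lfloor1/(k\Delta)\rfloor$ consecutive slots of width $\Delta$ in each. Then $\ln Q\gtrsim t^{-\kappa}$. Select one slot in each interval. Let $f$ start at zero, rise linearly by $3t$ across each selected slot, and be constant elsewhere. Its total rise is at most $1/2$.

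For $\kappa\geq1$, the ratio $\omega(u)/u$ is nonincreasing on $(0,1]$, and $\omega(u)\geq u$. Over a length $u\leq\Delta$, the function $f$ rises by at most $3tu/\Delta\leq\omega(u)$. Over a length $u>\Delta$, it rises by at most $3t(ku+2)\leq u/2+\omega(\Delta)/2\leq\omega(u)$. So $f\in\F_\kappa$.

On the left endpoints of the slots, $f$ equals a fixed function plus $3t$ times a member of a binary class $\mathcal{C}$. This class consists of $k$ independent thresholds with $Q$ positions each. It shatters $k$ points, so $\fat(t)\geq k$. Binary search in each interval shows that its Littlestone dimension is at least $k\lfloor\log_2Q\rfloor\gtrsim t^{-1-\kappa}$.

We use the following theorem of Feldman and Xiao \cite{feldman}. Suppose that, for every member of a binary class and every distribution on the domain, a fixed random list of at most $n$ binary functions contains, with probability at least $3/4$, a function of error at most $1/4$. Then $1+\ln n$ is at least an absolute constant times the Littlestone dimension of the class.

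An approximation of $f$ within $t$ determines the corresponding bit. So for any $r>\rep(t)$, rounding $\lceil2e^r\rceil$ independent copies of the random function in Definition \ref{def:rep} gives such a list for $\mathcal{C}$. Therefore $\rep(t)\gtrsim t^{-1-\kappa}$. The rates follow from Corollary \ref{cor} with $a=1$ and $b=1+\kappa$. \hfill$\square$

\end{document}
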